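\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\mR}{\mathbb R}
\newcommand{\mZ}{\mathbb Z}
\newcommand{\sU}{\mathcal U}
\newcommand{\sE}{\mathcal E}
\newcommand{\bG}{\mathbf G}
\newcommand{\e}{\mathrm e}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\kH}{k_{\mathrm H}}
\newcommand{\wH}{\omega_{\mathrm H}}

\title{The exact incremental stability threshold for a class of positive cascades with dead time and a single negative feedback nonlinearity}
\author{Claude}
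\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental input-to-state stability is studied for a positive linear plant, made of $n\geq2$ stable first-order lags in series and a dead time, in negative feedback with a single nonlinearity whose slopes lie in $[0,k]$. The value of $k$ at which stability is lost is determined exactly under either of two hypotheses. The first is an explicit dominance inequality for the two slowest lags. It allows any dead time, and holds for every two-lag plant and for uniform RC ladders of every length. The second allows arbitrary lags, and requires a dead time of at least $150$ times the sum of the time constants. In both cases the threshold is the least gain at which one on--off pulse per half-period sustains an oscillation. This solves the absolute stability problem with one time-varying gain for these plants, of any order, by a two-parameter test of the kind known for orders two and three. The threshold lies strictly below the Hurwitz gain, so the incremental Aizerman conjecture fails for these loops.
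\end{abstract}

\section{Introduction}

The object of this paper is the forced Lur'e system
\begin{equation}\label{eq:lure}
\dot x(t)=Ax(t)-Bf\big(t,y(t)\big)+Bw(t),\qquad y(t)=Cx(t-h),
\end{equation}
whose linear part has the transfer function
\begin{equation}\label{eq:G}
\bG(\zeta)=\e^{-h\zeta}C(\zeta I-A)^{-1}B=\frac{\e^{-h\zeta}}{(\zeta+a_1)\cdots(\zeta+a_n)},\qquad 0<a_1\leq\dots\leq a_n,\quad h\geq0 .
\end{equation}
The state is $x$, the scalar signals $w$ and $y$ are the forcing and the output, and $f(t,\cdot)$ is nondecreasing with slope at most $k$. Plants of the form~\eqref{eq:G} are positive systems. They describe chains of reactions or compartments, conduction along a discretised rod, and the lag-plus-dead-time models of process control. We ask for which $k$ the difference of any two trajectories decays exponentially, up to a term governed by the difference of their inputs.

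Piengeon and Guiver~\cite{PG} treat this question for general positive plants without delay. They bound the increments of the nonlinearity in modulus, and prove by linear dissipativity that an incremental form of the Aizerman conjecture holds. Convergence and entrainment properties follow. Their theorem admits negative feedback but makes no use of its sign, and for~\eqref{eq:lure} with $h=0$ it requires $k\bG(0)<1$. A similar small-gain condition appears in~\cite{WWZ} for periodically forced gene regulation. The circle criterion does use the sign, but is only sufficient. The multipliers that improve on it near an equilibrium do not in general give incremental stability~\cite{KS,HDC}.

The difference of two trajectories of~\eqref{eq:lure} solves a linear equation with a gain $u(t)\in[0,k]$. An exact answer therefore requires a solution of the \emph{absolute stability problem} with one time-varying gain. The variational approach to that problem, due to Pyatnitskii and Barabanov, seeks the most destabilising gain; see~\cite{Ba,Ma}. It succeeds in order two~\cite{ML}, and in order three, where loss of stability is detected by a periodic motion with at most four switchings per period~\cite{PR,CGM}. The third-order theory depends on the topology of the two-sphere; see also~\cite{BM}. In higher order, periodic motions give upper bounds on the threshold~\cite{WS}, but stability under all periodic switching laws need not imply stability of a general switched system~\cite{Mo}. For delay equations, the classical sharp result is the first-order $3/2$ theorem of Myshkis, whose extremal solution is periodic~\cite{Li,SB}. We know of no exact test in the literature for~\eqref{eq:G} with a single time-varying gain when $n\geq4$, or when $n\geq2$ and $h>0$.

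Theorem~\ref{thm:main}, our main result, supplies such a test under either of the hypotheses~\ref{H1} and~\ref{H2} of Section~\ref{sec:lure}. The first says that the two slowest lags dominate, and the second that the dead time is long. At the threshold there is a solution with $y(t+T)=-y(t)$ for a $T$-periodic gain which is switched off once per period. Thus a search over all measurable gains reduces to a search over two durations. The same threshold is necessary and sufficient for each individual time-independent nonlinearity whose slopes have infimum $0$ and supremum $k$ (Corollary~\ref{cor:fixed}). We do not know whether the theorem holds when both hypotheses fail.

In the proof, an order structure takes the place of planar topology. We construct extremal trajectories in the manner of Barabanov. They oscillate slowly, in the sense of the theory of monotone cyclic systems~\cite{MPS}. We compare each half-wave with a translate of the preceding one in the likelihood-ratio order of total positivity~\cite{Ka}, and reduce the translation until two zeros meet. Contact forces periodicity. This sliding device is borrowed from~\cite{AL,BN}. The new ingredients are a comparison principle for half-waves under switching, and a bound on how early an extremal gain can be switched off.

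Section~\ref{sec:prelim} collects facts about cascades, and Section~\ref{sec:lure} states the assumptions. The main theorem is proved in Section~\ref{sec:main}. Consequences, examples and a summary occupy Sections~\ref{sec:cons}--\ref{sec:summary}. Three technical arguments are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $v_\pm:=\max\{\pm v,0\}$, $\check v(t):=v(-t)$ and $\|x\|_t:=\max_{t-h\leq s\leq t}\|x(s)\|$. Convolution on $\mR$ is denoted by $*$, differentiation by $\partial$, and the indicator of a set $I$ by $1_I$. The set of measurable functions $\mR\to[0,k]$, with the weak-$*$ topology, is denoted by $\sU_k$. It is compact and metrisable.

Throughout, $n\geq3$, or $n=2$ and $h>0$; the planar case is classical. Let $g_j$ be the impulse response of $1/\prod_{i\leq j}(\zeta+a_i)$, and let $g:=g_n(\cdot-h)$ be that of $\bG$. The function $g$ is nonnegative and Lipschitz on $\mR$, and $g$ and $\dot g$ decay exponentially. Both the modulus and the phase of $\bG(\mathrm i\omega)$ decrease strictly for $\omega>0$. If $\wH$ is the frequency at which the phase is $-\pi$, then $\kH:=1/|\bG(\mathrm i\wH)|$ is the \emph{Hurwitz gain}, the least positive constant gain which is not stabilising.

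\subsection{Cascades with a time-varying gain}

We arrange the lags from fastest to slowest by setting $\lambda_i:=a_{n+1-i}$. For $u\in\sU_k$, consider
\begin{equation}\label{eq:chain}
\dot z_1=-\lambda_1z_1-uy,\qquad \dot z_i=-\lambda_iz_i+z_{i-1}\quad(2\leq i\leq n),\qquad y(t)=z_n(t-h).
\end{equation}
Solutions depend continuously on $u$, uniformly on compact intervals, by the Arzel\`a--Ascoli theorem and uniqueness. The outputs of the bounded solutions on $\mR$ are exactly the bounded solutions of
\begin{equation}\label{eq:conv}
y=-g*(uy).
\end{equation}
We call $k$ \emph{absolutely stable} if there exist $\Gamma,\xi>0$ such that $\|z\|_t\leq\Gamma\e^{-\xi t}\|z\|_0$ for all $u\in\sU_k$, all solutions and all $t\geq0$. The supremum of such $k$ is denoted by $k_*$. Clearly $k_*\leq\kH$.

Let $K_u(t,s)$ be the output at time $t$ caused by a unit impulse in the first equation at time $s$. We use the standard resolvent identities
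\begin{align}
K_u(t,s)&=g(t-s)-\int_s^tg(t-\tau)u(\tau)K_u(\tau,s)\rd\tau\notag\\
&=g(t-s)-\int_s^tK_u(t,\tau)u(\tau)g(\tau-s)\rd\tau,\label{eq:K}\\
K_u(t,s)-K_{v}(t,s)&=\int_s^tK_{v}(t,\tau)\,(v-u)(\tau)\,K_u(\tau,s)\rd\tau.\label{eq:res}
\end{align}
Set $M_k(t):=\max_{u\in\sU_k}|K_u(t,0)|$. The last part of the next lemma is a version of Barabanov's boundedness theorem~\cite{Ba}.

\begin{lemma}\label{lem:kernel}
A gain $k\geq0$ is absolutely stable if, and only if, $M_k(t)\to0$ as $t\to\infty$. The absolutely stable gains form the nonempty interval $[0,k_*)$. The function $M_{k_*}$ is bounded.
\end{lemma}

A time $t_0$ is called a \emph{turning time} of $z$ if, possibly after replacing $z$ by $-z$,
\begin{equation}\label{eq:turn}
z_n(t_0)=0,\qquad z_i(t_0)\geq0\quad(i<n),\qquad z_n\leq0\ \text{ on }[t_0-h,t_0].
\end{equation}
It is \emph{strict} if $z_i(t_0)\neq0$ for all $i<n$. An impulse response starts at a turning time. The following lemma says that, from a turning time onwards, a single change of sign travels round the loop.

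\begin{lemma}\label{lem:front}
Let $z$ solve~\eqref{eq:chain} on $[t_0,\infty)$ and satisfy~\eqref{eq:turn}, with $z_n$ not identically zero there. Then $z_n>0$ on a nonempty maximal interval $(t_0+h,t_1)$. Suppose that $t_1<\infty$.
\begin{enumerate}[label={\rm(\roman*)}]
\item There are times $t_0+h\leq\tau_1\leq\dots\leq\tau_{n-1}<\tau_n=t_1$ such that $z_i\geq0$ on $[t_0,\tau_i]$ and $z_i<0$ on $(\tau_i,t_1]$. In particular, $t_1$ is a strict turning time, and $u$ does not vanish almost everywhere on $[t_0+h,t_1]$.
\item If $t_0$ is strict, then $z_1>0$ on $[t_0,t_0+h]$ and the $\tau_i$ are distinct. Moreover, for $i\geq2$, the only zero of $z_i$ in $(t_0,t_1]$ is $\tau_i$, and it is simple.
\end{enumerate}
\end{lemma}

Both lemmas are proved in the Appendix.

\section{Lur'e systems}\label{sec:lure}

The standing assumptions on~\eqref{eq:lure} are as follows.
\begin{enumerate}[label={\bfseries(A\arabic*)},ref={\rm(A\arabic*)}]
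\item\label{A1} The triple $(A,B,C)$ has state dimension $n$ and satisfies~\eqref{eq:G}, where $n\geq3$, or $n=2$ and $h>0$.
\item\label{A2} The function $f:\mR_+\times\mR\to\mR$ is locally integrable in its first variable, and
\[0\leq f(t,\zeta_1)-f(t,\zeta_2)\leq k(\zeta_1-\zeta_2)\qquad\forall\,t\geq0,\ \forall\,\zeta_1\geq\zeta_2 .\]
\end{enumerate}
A realisation as in~\ref{A1} is minimal. We may therefore change coordinates so that it is the cascade in~\eqref{eq:chain}.

A \emph{trajectory} is a pair $(w,x)$, with $w$ locally integrable and $x$ continuous on $[-h,\infty)$ and locally absolutely continuous on $\mR_+$, which satisfies~\eqref{eq:lure} almost everywhere. System~\eqref{eq:lure} is \emph{incrementally exponentially input-to-state stable} (ISS) if there exist $\Gamma,\xi>0$ such that any two trajectories satisfy
\begin{equation}\label{eq:iss}
\|x_a-x_b\|_{t}\leq\Gamma\Big(\e^{-\xi(t-s)}\|x_a-x_b\|_{s}+\int_{s}^{t}\e^{-\xi(t-\tau)}|(w_a-w_b)(\tau)|\rd\tau\Big)\qquad\forall\,t\geq s\geq0.
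\end{equation}

The main theorem requires one, but not both, of the following hypotheses.
\begin{enumerate}[label={\bfseries(H\arabic*)},ref={\rm(H\arabic*)}]
\item\label{H1} Either $n=2$, or $a_2<a_3$ and
\[
\prod_{i=3}^n\frac{a_i-a_1}{a_i-a_2}\leq\frac{a_2}{a_1}\quad\text{if }a_1<a_2,\qquad\qquad\sum_{i=3}^n\frac{a_1}{a_i-a_1}\leq1\quad\text{if }a_1=a_2 .
\]
\item\label{H2} $h\geq150\sum_{i=1}^n1/a_i$.
\end{enumerate}
Hypothesis~\ref{H1} does not involve $h$. When $a_1<a_2<a_3$, it says that the coefficient of $\e^{-a_1t}$ in the step response of the delay-free plant is at least as large in modulus as that of $\e^{-a_2t}$.

For $0<L\leq T$, let $\chi_{L,T}$ be the $T$-periodic function equal to $1$ on $[0,L)$ and to $0$ on $[L,T)$. We say that $k>0$ \emph{admits a pulse oscillation} if, for some such $L$ and $T$, equation~\eqref{eq:conv} with $u=k\chi_{L,T}$ has a nonzero bounded solution with $y(t+T)=-y(t)$. On folding the convolution onto one period, this is seen to mean that $-1/k$ is an eigenvalue of the compact operator
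\[
(\mathcal G_{L,T}\,y)(t):=\int_0^L\sum_{j\in\mZ}(-1)^jg(t-s+jT)\,y(s)\rd s\qquad\text{on }C[0,L].
\]
If $h=0$, it equivalently means that $-1$ is a Floquet multiplier, that is,
\begin{equation}\label{eq:det}
\det\big(I+\e^{A(T-L)}\e^{(A-kBC)L}\big)=0 .
\end{equation}

\section{Incremental stability}\label{sec:main}

A pulse oscillation evidently rules out absolute stability. Our main result says that there is no other obstruction.

\begin{theorem}\label{thm:main}
Assume~\ref{A1}, and either~\ref{H1} or~\ref{H2}. Then $k_*$ is the least gain which admits a pulse oscillation, so that
\begin{equation}\label{eq:formula}
1/k_*=\max\big\{\nu>0\,:\,-\nu\text{ is an eigenvalue of }\mathcal G_{L,T}\text{ for some }0<L\leq T\big\}.
\end{equation}
For $k>0$, the following statements are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item System~\eqref{eq:lure} is incrementally exponentially ISS for every $f$ satisfying~\ref{A2}.
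\item The gain $k$ is absolutely stable, that is, $k<k_*$.
\item No gain in $(0,k]$ admits a pulse oscillation.
\end{enumerate}
\end{theorem}

In Sections~\ref{sec:extremal}--\ref{sec:order} we assume the hypotheses of the theorem, take $k=k_*$, and set
\[\overline M:=\sup_{t\geq0}M_k(t),\qquad\mu:=\limsup_{t\to\infty}M_k(t).\]
By Lemma~\ref{lem:kernel}, we have $0<\mu\leq\overline M<\infty$.

\subsection{Extremal triples}\label{sec:extremal}

Consider triples $(u,y,q)$ such that $u\in\sU_k$, $|y|,|q|\leq\overline M$, and both $(u,y)$ and $(\check u,\check q)$ satisfy~\eqref{eq:conv}. Thus $q$ solves the adjoint equation. For $s,t\in\mR$ and $\eta\geq0$, define
\[
\Phi(s,t;\eta):=\int_0^\infty\!\!\int_0^\infty(uq)(t+\alpha)\,g(\alpha+\eta+\beta)\,(uy)(s-\beta)\rd\alpha\rd\beta .
\]
This is the response obtained by joining the past of $s$ to the future of $t$ through a pause of length $\eta$. We impose the conditions
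\begin{enumerate}[label={\rm(E\arabic*)}]
\item\label{E1} $\Phi(t,t;0)=\mu$ and $|\Phi(s,t;\eta)|\leq\mu$ for all $s,t\in\mR$ and $\eta\geq0$;
\item\label{E2} $uqy=k\min\{qy,0\}$ almost everywhere.
\end{enumerate}
If $y$ does not change sign on $[t-\ell,t]$, then~\eqref{eq:conv} gives
\[|y(t-\beta)|\leq k\overline M\int_{\ell-\beta}^\infty g\qquad(0\leq\beta\leq\ell).\]
The resulting bound for $|\Phi(t,t;0)|$ is independent of the triple and tends to zero as $\ell\to\infty$. We may thus fix $\ell$ such that~\ref{E1} forces each of $y$ and $q$ to take both signs on every interval of length $\ell$. A triple is \emph{extremal} if it satisfies~\ref{E1}, \ref{E2} and
\begin{enumerate}[label={\rm(E\arabic*)},start=3]
\item\label{E3} the bounded solutions of~\eqref{eq:chain} corresponding to $(u,y)$ and to $(\check u,\check q)$ each have a turning time in every closed interval of length $\ell$.
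\end{enumerate}
Let $\sE$ be the set of extremal triples, with weak-$*$ convergence of $u$ and locally uniform convergence of $y$, $q$ and the corresponding states. It is invariant under translation, under $(u,y,q)\mapsto(u,-y,-q)$, and under the reflection $(u,y,q)\mapsto(\check u,\check q,\check y)$.

\begin{lemma}\label{lem:exist}
The set $\sE$ is compact and nonempty.
\end{lemma}

\begin{proof}
The states are uniformly bounded and uniformly Lipschitz. Since $g$ decays exponentially, all the defining conditions pass to limits. This proves compactness.

Choose $T_m\to\infty$ with $M_k(2T_m)\to\mu$. Choose $u_m\in\sU_k$ and $\epsilon_m=\pm1$ such that $\epsilon_mK_{u_m}(T_m,-T_m)=M_k(2T_m)$, and put
\[y_m:=K_{u_m}(\cdot,-T_m),\qquad q_m:=\epsilon_mK_{u_m}(T_m,\cdot).\]
A subsequence of $(u_m,y_m,q_m)$ converges, and by~\eqref{eq:K} the limit $(u,y,q)$ is a triple of the kind considered above.

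Differentiating~\eqref{eq:res} along segments in $\sU_k$ shows that $u_m$ minimises $v\mapsto\int_{-T_m}^{T_m}vq_my_m$ over $\sU_k$. Hence~\ref{E2} holds on $[-T_m,T_m]$ for each $m$, and so for the limit.

Next, concatenate $u_m|_{[-T_m,s]}$, the zero gain for a time $\eta$, and $u_m|_{[t,T_m]}$. By~\eqref{eq:K}, the impulse response from the start of this gain to its end, multiplied by $\epsilon_m$, is the double integral defining $\Phi(s,t;\eta)$ with $uy$ and $uq$ replaced by the measures $u_my_m-\delta_{-T_m}$ and $u_mq_m-\epsilon_m\delta_{T_m}$. The contributions of the point masses tend to zero. The response has modulus at most $M_k(2T_m+s-t+\eta)$, and equals $M_k(2T_m)$ when $s=t$ and $\eta=0$. Letting $m\to\infty$ gives~\ref{E1}.

Finally, $y$ takes both signs on any given interval of length $\ell$, and hence so does $y_m$ for large $m$. By Lemma~\ref{lem:front}, each sign change of $y_m$ occurs a time $h$ after a turning time. Condition~\eqref{eq:turn} is closed, and the same argument applies to $\check q$. This proves~\ref{E3}.
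\end{proof}

Let $(u,y,q)\in\sE$, and apply Lemma~\ref{lem:front} repeatedly from turning times in the remote past. The successive turning times cannot accumulate, for otherwise $h=0$ and $z$ would vanish at the limit, and from then on. It follows that every zero of $z_n$ is a strict turning time. Therefore the zeros of $y$ are simple, and $u$ does not vanish almost everywhere between two consecutive ones. The same is true of $q$.

By~\ref{E2}, we have $u=0$ where $qy>0$ and $u=k$ where $qy<0$. The endpoints of a component of $\{qy>0\}$ thus cannot both be zeros of $y$, nor both zeros of $q$. So one is a zero of $y$ alone, and the other a zero of $q$ alone. By a \emph{cut} we mean the closure of such a component, or a common zero of $y$ and $q$. The cuts are disjoint and contain all the zeros. Hence we may number the zeros $t_j$ of $y$ and $s_j$ of $q$ increasingly, in such a way that the cuts are
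\[[t_j^-,t_j^+],\qquad t_j^-:=\min\{s_j,t_j\},\quad t_j^+:=\max\{s_j,t_j\}\qquad(j\in\mZ).\]
Almost everywhere, the gain equals $0$ on the cuts and $k$ off them.

\subsection{The gain is not switched off early}

The next lemma is the only place where~\ref{H1} or~\ref{H2} is used. It says that a cut cannot begin until the change of sign has passed through all the lags.

\begin{lemma}\label{lem:early}
Every extremal triple satisfies $s_j\geq t_j-h$ for all $j$.
\end{lemma}

\begin{proof}
The case~\ref{H2} is treated in the Appendix. Assume~\ref{H1}, write $s=s_j$ and $t=t_j$, and suppose that $\sigma:=t-h-s>0$. We may assume that $y,q<0$ on $(s,t)$. We show that lengthening this cut by $\sigma$ increases $\Phi$.

\textsc{Step 1: a formula for $\Phi$.} For $\eta\geq0$, set
\[
\psi(\eta):=-\int_0^\infty g_n(\eta+\beta)(uy)(s-\beta)\rd\beta,\qquad\psi_m:=\prod_{i>m}(\partial+a_i)\,\psi\quad(2\leq m\leq n).
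\]
Since $u=0$ on $[s,t]$, we have $\psi(\eta)=z_n(s+\eta)$ on $[0,\sigma]$. Thus $\psi=\psi_n$ is negative on $[0,\sigma)$ and vanishes at $\sigma$.

On the kernel $\mathcal N$ of $\prod_{i=1}^n(\partial+a_i)$, which contains $\psi$, define the functional
\[\Lambda\varphi:=-\int_0^\infty(uq)(t+\alpha)\,\varphi(\alpha+\sigma)\rd\alpha.\]
Then $\Phi(s,s;\eta)=\Lambda\psi(\cdot+\eta)$. Moreover, $\eta\mapsto\Lambda g_n(\cdot+\eta)$ is the free response of the last stage of the reflected cascade, started from its state at the strict turning time $-s-h$. It therefore equals $\sum_{m=2}^nb_mg_m(\eta)$, with all $b_m>0$. We have $g_m=\prod_{i>m}(\partial+a_i)g_n$ on $(0,\infty)$, and the left translates of $g_n$ span $\mathcal N$. Consequently,
\begin{equation}\label{eq:Phi}
\Phi(s,s;\eta)=\sum_{m=2}^nb_m\psi_m(\eta)\qquad\forall\,\eta\geq0.
\end{equation}

\textsc{Step 2: monotonicity.} Fix $\eta\in[0,\sigma]$ and expand $\psi_m(\eta+\cdot)=\sum_{l\leq m}c^m_lg_l$. Then
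\[
\psi_m(\eta)=c^m_1,\qquad\dot\psi_m(\eta)=c_2^m-a_1c_1^m,\qquad c^n_l=z_{n+1-l}(s+\eta),
\]
and
\begin{equation}\label{eq:rec}
c_l^{m-1}=(a_m-a_l)c^m_l+c^m_{l+1}\qquad(l<m).
\end{equation}
By Lemma~\ref{lem:front}(i), a positive entry of $(c^n_1,\dots,c^n_n)$ is followed only by positive entries. The coefficients in~\eqref{eq:rec} are nonnegative, so each vector $c^m$ inherits this property. At $\eta=\sigma$ all entries are nonnegative, whence $\psi_m(\sigma)\geq0$.

We claim that $\psi_m(\eta)>0$ implies $\dot\psi_m(\eta)\geq0$. Let $m'>m$ be the least index with $c_1^{m'}\leq0$; it exists because $\psi_n(\eta)\leq0$. As $c_1^{m'-1}>0$, equation~\eqref{eq:rec} gives $c_2^{m'}>0$. Hence $c_l^i>0$ whenever $m\leq i\leq m'$ and $2\leq l\leq i$. The ratios $\varrho_i:=c_1^i/c_2^i$ therefore satisfy
\[
\varrho_{m'}\leq0,\qquad\varrho_{i-1}\leq\frac{(a_i-a_1)\varrho_i+1}{a_i-a_2}\qquad(m<i\leq m').
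\]
It follows that
\[
\varrho_m\leq S:=\sum_{i=3}^n\frac1{a_i-a_2}\prod_{l=3}^{i-1}\frac{a_l-a_1}{a_l-a_2}.
\]
By telescoping, $1+(a_2-a_1)S=\prod_{i\geq3}(a_i-a_1)/(a_i-a_2)$. In both of its cases, \ref{H1} thus says that $a_1S\leq1$. Hence $\dot\psi_m(\eta)=c_2^m(1-a_1\varrho_m)\geq0$, as claimed.

If $\psi_m(0)>0$, the claim shows that $\psi_m$ is nondecreasing on $[0,\sigma]$. Otherwise $\psi_m(0)\leq0\leq\psi_m(\sigma)$. So $\psi_m(\sigma)\geq\psi_m(0)$ for every $m$, strictly for $m=n$. Now~\eqref{eq:Phi} yields $\Phi(s,s;\sigma)>\Phi(s,s;0)=\mu$, contrary to~\ref{E1}.
\end{proof}

\subsection{Comparison of half-waves}\label{sec:order}

For an extremal triple, extend the indices to $\mZ$ by $z_{i+n}=-z_i$ and $\lambda_{i+n}=\lambda_i$. By Lemmas~\ref{lem:front} and~\ref{lem:early}, there is a strictly increasing sequence $(\tau_i)_{i\in\mZ}$ such that $z_i>0$ on $(\tau_i,\tau_{i+n})$, with simple zeros at both ends, and, after renumbering the cuts,
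\begin{equation}\label{eq:pattern}
\tau_{jn}\leq t_j^-\leq t_j=\tau_{jn}+h\leq t_j^+<\tau_{jn+1}.
\end{equation}
Only the first stage needs comment. The function $z_{jn+1}$ is negative at $t_j$ and cannot reach zero during the cut. It changes sign before $\tau_{jn+n}\leq t_{j+1}^-$, hence while the gain equals $k$, and so its zero is simple.

If a sequence of triples converges in $\sE$ and the corresponding times $\tau_0$ are bounded, then along a subsequence every $\tau_i$ converges. The limits are distinct, because $z_i$ and $z_{i+1}$ have no common zero in the limiting triple. They therefore form the sequence $(\tau_i)$ of that triple. In particular, the maximum
\[\theta_*:=\max\{\tau_{i+n}-\tau_i\,:\,i\in\mZ,\ (u,y,q)\in\sE\}\]
is attained. By reflection, we also have $s_{j+1}-s_j\leq\theta_*$.

Define the \emph{half-waves} $Z_i:=z_i1_{[\tau_i,\tau_{i+n}]}$ and their inputs
\[
F_i:=Z_{i-1}\quad(i\not\equiv1\bmod n),\qquad F_{jn+1}:=k\,1_{[t_j^+,\,t_{j+1}^-]}\,Z_{jn}(\cdot-h).
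\]
Then
\begin{equation}\label{eq:wave}
\dot Z_i+\lambda_iZ_i=F_i-F_{i+n}\qquad\text{almost everywhere on }(\tau_i,\tau_{i+n}).
\end{equation}
For $\theta\geq\theta_*$, a tilde denotes the object one half-wave earlier, delayed by $\theta$:
\[\tilde Z_i:=Z_{i-n}(\cdot-\theta),\quad\tilde F_i:=F_{i-n}(\cdot-\theta),\quad\tilde\tau_i:=\tau_{i-n}+\theta,\quad\tilde t_j^\pm:=t_{j-1}^\pm+\theta.\]
These objects also satisfy~\eqref{eq:pattern} and~\eqref{eq:wave}. Furthermore, $\tau_i\leq\tilde\tau_i$ and $t_j^\pm\leq\tilde t_j^\pm$, strictly if $\theta>\theta_*$. Given a level $c>0$, write
\[D_i:=Z_i-c\tilde Z_i,\qquad E_i:=F_i-c\tilde F_i.\]
The following lemma carries an inequality once round the loop.

\begin{lemma}\label{lem:round}
Let $\theta\geq\theta_*$ and $t\leq\tau_{i+n}$, and suppose that $D_i\geq0$ on $(-\infty,t]$. Then $E_{i+n}\geq0$ on $(-\infty,t]$. If, in addition, $\tau_{i+n-1}<\tilde\tau_{i+n-1}$, then $D_{i+n-1}>0$ on $(\tau_{i+n-1},t]$.
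\end{lemma}

\begin{proof}
We work on $(-\infty,t]$ and use induction on $l>i$. Suppose that $D_{l-1}\geq0$. Then $E_l\geq0$. This is immediate unless $l=jn+1$. In that case $t_j^+\leq\tilde t_j^+$, and~\eqref{eq:pattern} gives $t_{j+1}^-\geq\tau_{l+n-1}\geq t$. So, up to time $t$, the indicator in $F_l$ dominates that in $\tilde F_l$.

Since $t\leq\tau_{l+n-1}$, both $F_{l+n}$ and $\tilde F_{l+n}$ vanish up to time $t$. Hence $D_l=Z_l$ until $\tilde\tau_l$, and $\dot D_l+\lambda_lD_l=E_l\geq0$ afterwards. Thus $D_l\geq0$, with strict inequality on $(\tau_l,t]$ if $\tau_l<\tilde\tau_l$.
\end{proof}

For nonnegative functions $X$ and $Y$, write $X\preceq Y$ if
\[X(t')Y(t)\leq X(t)Y(t')\qquad\text{whenever }t\leq t'.\]
The relation $Z_i\preceq\tilde Z_i$ means that $R_i:=Z_i/\tilde Z_i$ is nonincreasing on the possibly empty overlap $O_i:=(\tilde\tau_i,\tau_{i+n})$.

\begin{proposition}\label{prop:order}
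For every extremal triple, every $\theta\geq\theta_*$ and every $i\in\mZ$, we have $Z_i\preceq\tilde Z_i$.
\end{proposition}

\begin{proof}
\textsc{Step 1: if $\theta>\theta_*$ and $Z_{i-1}\preceq\tilde Z_{i-1}$, then $Z_i\preceq\tilde Z_i$.} The relation $\preceq$ is preserved under products, and holds between the indicators of two intervals with ordered endpoints. Hence $F_i\preceq\tilde F_i$. We first show that, for $t\in O_i$ and $c=R_i(t)$,
\begin{equation}\label{eq:up}
E_i(t')<0\quad\text{or}\quad F_i(t')=\tilde F_i(t')=0\qquad\forall\,t'\geq t.
\end{equation}
If this fails at $t'$, then $F_i(t')>0$ and $F_i(t')\geq c\tilde F_i(t')$. The first inequality implies that $F_{i+n}$ and $\tilde F_{i+n}$ vanish before $t'$. Together with $F_i\preceq\tilde F_i$, the two inequalities imply that $E_i\geq0$ before $t'$. As $D_i(\tilde\tau_i)>0$, equation~\eqref{eq:wave} gives $D_i(t)>0$, which contradicts the choice of $c$.

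Suppose now that $R_i$ is not nonincreasing. It tends to $\infty$ at $\tilde\tau_i$, so there exist $t<t''$ in $O_i$ such that
\[c:=R_i(t)=\min_{(\tilde\tau_i,t'']}R_i<R_i(t'').\]
Then $D_i\geq0$ on $(-\infty,t'']$. By Lemma~\ref{lem:round} and~\eqref{eq:up}, we have $\dot D_i+\lambda_iD_i=E_i-E_{i+n}\leq0$ on $[t,t'']$. This is incompatible with $D_i(t)=0<D_i(t'')$.

\textsc{Step 2: strictness.} Suppose that $\theta>\theta_*$ and that $Z_i\preceq\tilde Z_i$ for all $i$. We show that $\dot R_0<0$ on $O_0$. Note that $z_0$ is continuously differentiable, since $n\geq2$. For $t\in O_0$ and $c=R_0(t)$,
\[\tilde Z_0(t)\dot R_0(t)=E_0(t)-E_n(t).\]
Here $E_0(t)\leq0\leq E_n(t)$, by~\eqref{eq:up} and Lemma~\ref{lem:round}. If $t\leq\tau_{n-1}$, then $\tilde F_0(t)>0$, and so $E_0(t)<0$. If $t>\tau_{n-1}$, then $E_n(t)=D_{n-1}(t)>0$.

\textsc{Step 3: sliding.} Let $\Theta$ be the set of $\theta\geq\theta_*$ for which the assertion holds for all triples and indices. It is closed, and contains $[2\theta_*,\infty)$ because the overlaps are then empty. Let $\theta_0$ be least such that $[\theta_0,\infty)\subseteq\Theta$, and suppose that $\theta_0>\theta_*$.

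Choose $\theta_m\in(\theta_*,\theta_0)\setminus\Theta$ with $\theta_m\to\theta_0$. By Step~1, failure of the order at one index entails failure at all smaller indices. After a change of sign, a renumbering and a translation, we thus obtain triples for which, with $\theta=\theta_m$,
\[0\in O_0\quad\text{and}\quad W(0)>0,\qquad\text{where }W:=\dot z_0\tilde z_0-z_0\dot{\tilde z}_0,\quad\tilde z_0:=z_{-n}(\cdot-\theta).\]
Pass to a limit in $\sE$; the functions $z_0$ converge together with their first derivatives. For the limit, with $\theta=\theta_0$, we have $\tilde\tau_0\leq0\leq\tau_n$ and $W(0)\geq0$.

If $\tilde\tau_0<\tau_n$, then $W<0$ on $O_0$ by Step~2, and at both endpoints because the zeros are simple. This is a contradiction. If $\tilde\tau_0=0=\tau_n$, then $\dot z_0(0)<0<\dot{\tilde z}_0(0)$. The same then holds for the approximating triples when $m$ is large, and forces $W(0)<0$ for them, again a contradiction. Hence $\theta_0=\theta_*$.
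\end{proof}

\subsection{Periodicity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k=k_*$ and $\theta=\theta_*$. Choose a triple and an index at which $\theta_*$ is attained, so that $t:=\tau_{i+n}=\tilde\tau_{i+n}$. By Proposition~\ref{prop:order}, equation~\eqref{eq:wave} and l'H\^opital's rule, $R_i$ decreases at $t$ to the limit
\[c:=F_{i+n}(t)/\tilde F_{i+n}(t)>0.\]
For this level, $D_i\geq0$ on $(-\infty,t]$ and $E_{i+n}(t)=0$. Hence $D_{i+n-1}$ vanishes at $t$ or, if $i\equiv1\bmod n$, at $t-h$. By~\eqref{eq:pattern}, that time lies in $(\tau_{i+n-1},t]$. Lemma~\ref{lem:round} therefore gives $\tau_{i+n-1}=\tilde\tau_{i+n-1}$. By induction, $\tau_l=\tilde\tau_l$ for all $l\leq i+n$.

It follows that $y$ and $y(\cdot-\theta_*)$ have the same simple zeros on a left half-line. There the ratio $-y/y(\cdot-\theta_*)$ extends to a positive continuous function, which is nonincreasing by Proposition~\ref{prop:order}. Its reciprocal thus has a limit $\rho\in[0,\infty)$ at $-\infty$. Translating towards $-\infty$ and using compactness, we obtain an extremal triple with
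\[y(t-\theta_*)=-\rho\,y(t)\qquad\forall\,t\in\mR.\]
Since $y$ is bounded and nonzero, $\rho=1$. By~\eqref{eq:chain}, the function $uy$ is then antiperiodic as well, and so $u$ has period $T:=\theta_*$. Consecutive zeros of $y$ are a distance $T$ apart, and there is exactly one cut for each zero. Hence a translate of $u$ equals $k_*\chi_{L,T}$ for some $L\in(0,T]$, and $k_*$ admits a pulse oscillation.

No absolutely stable gain admits one. This proves~\eqref{eq:formula} and the equivalence of (ii) and (iii).

Now let $k$ be arbitrary. By~\ref{A2}, the difference of two trajectories solves~\eqref{eq:chain} for some $u\in\sU_k$, with $w_a-w_b$ added to the first equation. If (ii) holds, then variation of constants yields~\eqref{eq:iss}, and so (i) holds. If (iii) fails, then the choice $f(t,\zeta)=k_*\chi_{L,T}(t)\zeta$ shows that (i) fails.
\end{proof}

\begin{remark}
If $h=0$, then Lemma~\ref{lem:early} gives $t_j^-=t_j$. The worst gain is switched off at the instant the output crosses zero, and is restored a fixed time later. In this case $k_*$ is the least positive root of~\eqref{eq:det} over all $0<L\leq T$.
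\end{remark}

\section{Consequences of the criterion}\label{sec:cons}

\subsection{Individual nonlinearities and periodic forcing}

Theorem~\ref{thm:main} concerns a whole class of nonlinearities. The forcing can, however, steer the output to wherever a given slope is attained, and so the same threshold applies to individual ones. The link between incremental stability and stability of linearisations is well known; see, for example,~\cite{FMN}.

\begin{corollary}\label{cor:fixed}
Assume~\ref{A1}, and either~\ref{H1} or~\ref{H2}. Let $f$ be independent of $t$ and Lipschitz, with $\operatorname{ess\,inf}f'=0$ and $\operatorname{ess\,sup}f'=k$. Then~\eqref{eq:lure} is incrementally exponentially ISS if, and only if, $k$ is less than the number $k_*$ given by~\eqref{eq:formula}. In that case, each periodic $w$ has a unique response of the same period, and this response attracts all others exponentially.
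\end{corollary}

\begin{proof}
Sufficiency is contained in Theorem~\ref{thm:main}. By~\eqref{eq:iss}, an iterate of the period map is a contraction on $C([-h,0],\mR^n)$, which gives the last statement.

Conversely, assume~\eqref{eq:iss}. Fix an initial function $\varphi$ and a time $t>0$. Let $\mathcal V$ be the closed set of those $u\in\sU_k$ for which the solution of~\eqref{eq:chain} starting from $\varphi$ satisfies $\|z\|_t\leq\Gamma\e^{-\xi t}\|\varphi\|_0$.

Every smooth function $Y$ is the output of some trajectory: solve the cascade backwards for the states and then for $w$. Perturb the initial function of this trajectory by $\eps\varphi$, keeping $w$ fixed. The difference of the two states, divided by $\eps$, solves~\eqref{eq:chain} with a difference quotient $u_\eps$ of $f$ as its gain, and $u_\eps\in\mathcal V$. Wherever $f'(Y)$ exists, we may choose the quotients so that $u_\eps\to f'(Y)$ as $\eps\to0$.

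Outside a subset of $[0,t]$ of arbitrarily small measure, let $Y$ alternate between two points at which $f'$ exists and is close to $0$ and to $k$, respectively. It follows that $\mathcal V$ contains all step functions with values in $\{0,k\}$. These are dense in $\sU_k$, so $\mathcal V=\sU_k$. As $\varphi$ and $t$ were arbitrary, $k$ is absolutely stable.
\end{proof}

The corollary applies to every bounded nondecreasing Lipschitz function, in particular to saturations and sigmoids.

\subsection{Failure of the incremental Aizerman conjecture}

In the setting of~\cite{PG}, stability of all the constant linear feedbacks allowed by the gain bound implies incremental stability. For the slope interval $[0,k]$ and negative feedback, this implication fails for every plant satisfying~\ref{A1}. The mechanism is classical parametric resonance.

\begin{proposition}\label{prop:aizerman}
Under~\ref{A1}, we have $k_*<\kH$.
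\end{proposition}

\begin{proof}
Let $d$ be the derivative of $\omega\mapsto1/(\kH\bG(\mathrm i\omega))$ at $\wH$. This function equals $-1$ at $\wH$ and its modulus has positive derivative there, so $\operatorname{Re}d\neq0$. Let $\chi:=\chi_{\delta,\pi}$, with Fourier coefficients $\hat\chi_j$ for the period $2\pi$. Since $|\hat\chi_2|/\hat\chi_0=(\sin\delta)/\delta$, we may fix $\delta$ such that
\[|\operatorname{Im}d|/|d|<|\hat\chi_2|/\hat\chi_0<1.\]
For small $\eps>0$ and $\nu$ in a bounded real interval, put
\[k=\kH(1-\eps^2),\qquad\omega=\wH+\eps\nu,\qquad u(t)=k\big(1-\eps\chi(\omega t)\big).\]
We seek a real solution $y=\sum_{j\text{ odd}}y_j\e^{\mathrm ij\omega t}$ of~\eqref{eq:conv}. The numbers $|k\bG(\mathrm ij\omega)|$ with $|j|\geq3$ are uniformly less than $1$. The higher harmonics are therefore determined in $L^2$ as a real-linear function of $y_1$, which has norm $O(\eps)$ and is continuous in $\nu$. After division by $\eps$, the remaining equation reads
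\[(\nu d-\hat\chi_0)y_1-\hat\chi_2\overline{y_1}=O(\eps)|y_1|.\]
Its real determinant is $|\nu d-\hat\chi_0|^2-|\hat\chi_2|^2+O(\eps)$. For small $\eps$, this is positive at $\nu=0$ and negative at $\nu=\hat\chi_0\operatorname{Re}d/|d|^2$. It vanishes in between, which gives a nonzero periodic solution with $k<\kH$.
\end{proof}

\section{Examples}\label{sec:examples}

We describe two families of plants, of unbounded order, which satisfy~\ref{H1}. In both, the dead time is arbitrary.

\begin{example}
Write $T_i:=1/a_i$ for the time constants. If $n=2$, then~\ref{H1} is automatic. Theorem~\ref{thm:main} thus gives the exact absolute stability threshold of
\[\ddot\eta(t)+(a_1+a_2)\dot\eta(t)+a_1a_2\,\eta(t)+u(t)\eta(t-h)=0,\qquad0\leq u(t)\leq k,\]
for all $a_1,a_2,h>0$. Any number of further lags may be added, provided that $T_3+\dots+T_n\leq T_2/2$. Indeed, we then have $\sum_{i\geq3}a_2/(a_i-a_2)\leq1$, so that $a\mapsto a\prod_{i\geq3}(a_i-a)$ is nondecreasing on $[0,a_2]$, and~\ref{H1} follows.
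\end{example}

\begin{example}
Consider the uniform RC ladder, or discretised rod with an insulated far end,
\[
\dot x_1=-2x_1+x_2+v,\qquad\dot x_i=x_{i-1}-2x_i+x_{i+1}\quad(1<i<n),\qquad\dot x_n=x_{n-1}-x_n,
\]
with $n\geq3$ and $v(t)=w(t)-f(t,x_n(t-h))$. Put $\phi_i:=(2i-1)\pi/(4n+2)$. The state matrix is symmetric, with eigenvalues $-a_i=-4\sin^2\phi_i$ and eigenvectors $(\sin2j\phi_i)_{j=1}^n$ of squared length $(2n+1)/4$. Assumption~\ref{A1} holds, and the coefficient of $\e^{-a_it}$ in the delay-free step response has modulus
\[\frac{2}{2n+1}\,\frac{\cos^2\phi_i}{\sin\phi_i}.\]
This decreases with $i$, so~\ref{H1} holds for every $n$. Here $\bG(0)=1$, and for $h=0$ the criterion of~\cite{PG} is $k<1$. The exact criterion is that~\eqref{eq:det} has no root in $(0,k]$ for any $0<L\leq T$.
\end{example}

\section{Summary}\label{sec:summary}

For a positive cascade with dead time satisfying~\ref{H1} or~\ref{H2}, the threshold for incremental stability under a single monotone negative feedback has been identified exactly. It is the least gain at which one pulse per half-period sustains an oscillation, and it is strictly smaller than the Hurwitz gain. Positivity enters through an order between successive half-waves of an extremal trajectory.

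The two hypotheses serve only to prove Lemma~\ref{lem:early}. If the gain is switched off earlier than that lemma permits, then the cut itself delays the next zero of the output, and the proof of Lemma~\ref{lem:round} breaks down. We have not excluded this possibility for every cascade. In particular, the case of four or more equal lags without dead time is left open.

\appendix
\section{Appendix}

This appendix contains the three deferred arguments.

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Absolute stability clearly implies that $M_k(t)\to0$. Conversely, the output of any solution satisfies
\[y(t)=y^0(t)-\int_0^tK_u(t,s)u(s)y^0(s)\rd s,\]
where $y^0$ is the exponentially decaying output with the same initial function and zero gain. If $M_k(t)\to0$, then $y$, and hence $z$, tends to zero uniformly over $u\in\sU_k$ and $\|z\|_0\leq1$. So there is a time $t$ at which $\|z\|_t\leq\|z\|_0/2$ for all $u\in\sU_k$. By Gronwall's inequality, the same holds with the factor $3/4$ for slightly larger $k$. Iteration gives absolute stability. As $k=0$ is absolutely stable, the first two assertions follow.

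Let $0<k<k_*$ and $M:=\sup_tM_k(t)$, and suppose that $M\geq1$. By~\eqref{eq:K}, each $K_u$ is Lipschitz in either variable with constant $cM$, where $c:=\|\dot g\|_{L^\infty}+k_*\|\dot g\|_{L^1}$. Put $\delta:=1/(4c)$, and choose $u$ and $t$ with $|K_u(t,0)|\geq M/2$. Form $u^0$ and $u^1$ from two copies of $u|_{[0,t]}$, separated by an interval of length $\delta$ on which the gain is $0$ and $k$, respectively. By~\eqref{eq:res},
\[
2M\geq k\,\Big|\int_t^{t+\delta}K_{u^1}(2t+\delta,\tau)K_{u^0}(\tau,0)\rd\tau\Big|\geq\frac{k\delta M^2}{16},
\]
because each factor in the integrand lies within $M/4$ of $K_u(t,0)$. Hence $\sup_tM_k(t)\leq\max\{1,32/(k\delta)\}$ in all cases. Letting $k\nearrow k_*$ for each fixed $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:front}]
On $[t_0,t_0+h]$ the input $-uy$ is nonnegative, so every $\e^{\lambda_it}z_i(t)$ is nonnegative and nondecreasing there. If $z(t_0+h)=0$, then $z$ vanishes on this interval and hence for all later times, which is excluded. So some $z_m(t_0+h)$ is positive, and $z_m,\dots,z_n$ are positive immediately after $t_0+h$.

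Let $\tau_i$ be the largest time in $[t_0+h,t_1]$ such that $z_i\geq0$ on $[t_0,\tau_i]$. On $[t_0+h,t_1]$ the input is nonpositive. Thus $\e^{\lambda_1t}z_1(t)$ is nonincreasing there, and $z_1<0$ on $(\tau_1,t_1]$. Inductively, $\e^{\lambda_it}z_i(t)$ is nondecreasing on $[t_0,\tau_{i-1}]$ and has negative derivative on $(\tau_{i-1},t_1]$. Hence $\tau_i\geq\tau_{i-1}$ and $z_i<0$ on $(\tau_i,t_1]$. Since $z_n$ returns to zero, we must have $\tau_{n-1}<t_1$. In particular $z_1(t_1)<0$, which is impossible if $u$ vanishes almost everywhere on $[t_0+h,t_1]$. This proves (i).

If $t_0$ is strict, the same monotonicity shows that $z_1>0$ on $[t_0,t_0+h]$ and that $z_i>0$ on $(t_0,\tau_{i-1}]$ for $i\geq2$. Statement (ii) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:early} under~\ref{H2}]
We show that every cut is shorter than $h$. The probability density $p_0:=g_n/\bG(0)$ has mean $m:=\sum_i1/a_i$ and variance $V:=\sum_i1/a_i^2\leq m^2$. Put $\kappa:=k_*\bG(0)$. Since $k_*\leq\kH$ and $\wH\leq\pi/h$,
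\[\log\kappa\leq\tfrac12\sum_i\log(1+\wH^2/a_i^2)\leq\frac{\pi^2V}{2h^2}.\]
Let $N:=\lceil144m^2/V\rceil$. Then $144m^2\leq NV\leq145m^2$, and~\ref{H2} gives $N\log\kappa<1/30$. Normalise
\[v:=\frac{uy}{\|uy\|_{L^\infty}},\qquad r:=\frac{uq}{\|uq\|_{L^\infty}},\qquad\mu_0:=\frac{\mu}{\bG(0)\|uy\|_{L^\infty}\|uq\|_{L^\infty}}.\]

We first find a long interval on which $v$ is close to $1$ or to $-1$ on average. Let $p$ be the $N$-fold convolution of $g/\bG(0)$. Equation~\eqref{eq:conv} implies that $v_\pm\leq k_*\,g*v_\mp$. Iterate this $N$ times, starting from a time $t_0$ at which $|v|$ is close to $1$. After changing the sign of $v$ if necessary, and using $1-\kappa^{-N}\leq N\log\kappa$, we obtain
\begin{equation}\label{eq:deficit}
\int p(\beta)\big(1-v_+(t_0-\beta)\big)\rd\beta<\frac1{30}.
\end{equation}
The density $p$ is log-concave, being a translate of a convolution of exponential densities. A log-concave density on $\mR$ is bounded by the reciprocal of its standard deviation~\cite[Lemma~5.5]{LV}. Hence $p\leq1/(2R)$, where $R:=6m$. Put $p_R(\beta):=\min_{[\beta,\beta+R]}p$. The superlevel sets of $p$ are intervals, so
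\[\int p_R\geq1-R\sup p\geq\frac12,\qquad\text{and also}\qquad p(\beta)\geq\frac1R\int_{\beta-R}^\beta p_R.\]
Inserting these bounds in~\eqref{eq:deficit}, and arguing in the same way for $r$, we find $s$ and $t$ such that
\[
\int_0^R\big(1-v_+(s-\beta)\big)\rd\beta\leq\frac R{15},\qquad\int_0^R\big(1-r_+(t+\alpha)\big)\rd\alpha\leq\frac R{15}.
\]

The weight $p_0(\alpha+\beta-R)$ has mass $R+m$ on $\mR_+^2$ and mass at least $R-m$ on $[0,R]^2$, and its marginals are at most $1$. On the square we use $rv\geq1-2(1-r_+)-2(1-v_+)$, and elsewhere $rv\geq-1$. The bound $|\Phi(s,t;h-R)|\leq\mu$ from~\ref{E1} then gives
\[\mu_0\geq(R-m)-\frac{4R}{15}-2m=\frac{7m}5.\]
On the other hand, if some cut had length $h+\sigma$ with $\sigma\geq0$, then the equality in~\ref{E1}, evaluated in that cut, would give
\[\mu_0\leq\int_0^\infty\!\!\int_0^\infty p_0(\alpha+\sigma+\beta)\rd\alpha\rd\beta\leq m.\]
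This contradiction completes the proof.
\end{proof}

\end{document}
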